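\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ed}[1]{\langle #1\rangle}
\newcommand{\bu}{\bm{u}}
\newcommand{\bU}{\bm{U}}
\newcommand{\tu}{t_{\bm{u}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\diff}{\mathrm{d}}

\begin{document}

\title{On the optimal estimation of the conditional copula up to the boundary under a simplifying assumption}
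\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the conditional copula of two responses given $d$ covariates is the same for all covariate values. For $d=1$, Portier and Segers proved that it can be estimated at the parametric rate on compact subsets of the open unit square. They left open what happens on the whole square and for several covariates. We determine the minimax risk at every point of the square, up to powers of $\log n$. We assume a covariate density bounded above and below on a cube, continuous conditional margins that are $s$-H\"older in the covariates, and a standard growth bound on the second derivatives of the copula. For the lower bounds, the constants in these assumptions must be large enough. At distance $t$ from the boundary, the rate is
\[
 \min\bigl\{t,\ (t/n)^{1/2}+t^{-1}(t/n)^{2s/(2s+d)}\bigr\}.
\]
Unknown margins therefore cost a power of $n$ in a layer along the boundary, whatever the values of $s$ and $d$. If $s>d$, an empirical conditional copula is asymptotically equivalent to the oracle empirical copula on the whole square. If $s<d$, every estimator fails to be $\sqrt n$-consistent on the whole square at some fixed distribution, although $s>d/2$ suffices on compact subsets of the interior. With the weight $t^{-\omega}$, $0\le\omega<1/2$, the threshold $d$ becomes $d/(1-2\omega)$.

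\noindent\textbf{Keywords:} Empirical copula process; Minimax rate; Pair-copula construction; Partial copula; Remez inequality; Weighted weak convergence.
\end{abstract}

\section{Introduction}

Consider two responses $Y_1,Y_2$ and a vector $X$ of $d$ covariates. Write $F_j(y|x)=\Pr(Y_j\le y\mid X=x)$ and assume that these functions are continuous in $y$. The conditional copula of the responses is the conditional distribution function of
\[
 \bU=(U_1,U_2)=\bigl(F_1(Y_1|X),\,F_2(Y_2|X)\bigr)
\]
given $X$. The \emph{simplifying assumption}, on which pair-copula constructions rest, says that
\begin{equation}\label{eq:SA}
 \bU \text{ is independent of } X .
\end{equation}
There is then one copula to be estimated, the distribution function $C$ of $\bU$. An oracle who knows $F_1$ and $F_2$ can estimate it from $n$ independent observations at the rate $n^{-1/2}$. A statistician has to learn the conditional margins as well, which is possible only at a slower rate. The question is how much this costs.

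\citet{HS15} conjectured that, in simplified pair-copula constructions, it costs nothing to first order. \citet{GOV15} obtained the oracle property under high-level conditions, which they verified under structural assumptions on the margins. \citet{PS18} proved it for fully nonparametric margins, with one covariate and on squares $[\gamma,1-\gamma]^2$, $\gamma>0$. In their Section~3.4 they raise two problems: whether the result extends to $[0,1]^2$, and whether it extends to several covariates, which they suspect may be impossible. The excluded region matters, since it carries tail dependence and governs rank statistics with unbounded scores.

Later work reaches the whole square under further conditions. \citet{NOH19} treat location-scale models whose mean and scale functions have more than $3d/2$ derivatives, and \citet{NO23} give a general differentiability theorem for the copula mapping. \citet{PH21} test conditional independence with margins estimated by quantile regression. Without covariates, convergence on the whole square is treated in \citet{S12} and convergence in weighted metrics in \citet{BBV17}. These are all positive results. They do not say whether the restrictions of \citet{PS18} come from the method or from the problem. The following example suggests the latter.

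\begin{example}
Suppose that $F_1(y|x)=t\{1+\sin(x_1/t^{1/s})/2\}$ for some $y$. As a function of $x$, this lies in a H\"older ball of order $s$ whose radius does not depend on $t\in(0,1/2]$. It changes by a constant factor over a cube of side $t^{1/s}$. Such a cube contains about $nt^{1+d/s}$ observations with $Y_1\le y$, which is less than one when $t$ is below
\begin{equation}\label{eq:tn}
 t_n=n^{-s/(s+d)} .
\end{equation}
\end{example}

The example concerns a margin, and by itself it proves nothing about $C$. Indeed, the point of \eqref{eq:SA} is that information on $C$ can be pooled over all cubes, and the whole sample contains polynomially many observations with $U_1\le t_n$. We show that pooling nevertheless does not help, apart from logarithmic factors.

Our model consists of \eqref{eq:SA}, the copula condition of \citet{PS18}, a covariate density bounded above and below on a cube, and margins that are $s$-H\"older in $x$, where $s>0$ and $d\ge1$ are arbitrary. The lower bounds require the two constants in the model to be large enough. There are three results.
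\begin{enumerate}
\item At a point at distance $t$ from the boundary of the square, the minimax risk is, up to powers of $\log n$,
\begin{equation}\label{eq:rho}
 \rho_n(t)=\min\bigl\{t,\ (t/n)^{1/2}+\beta_n(t)\bigr\},\qquad
 \beta_n(t)=t^{-1}(t/n)^{2s/(2s+d)} .
\end{equation}
One estimator attains this bound at all points simultaneously (Theorem~\ref{th:minimax}).
\item If $s>d$, an empirical conditional copula is asymptotically equivalent to the oracle on $[0,1]^2$. If $s(1-2\omega)>d$, this remains true with the weight $t^{-\omega}$. On $[\gamma,1-\gamma]^2$ it is enough that $s>d/2$ (Theorem~\ref{th:weak}).
\item If $s<d$, then for every estimator there is a distribution, not depending on $n$, at which it is not $\sqrt n$-consistent on $[0,1]^2$. The same holds in the weighted metric if $s(1-2\omega)<d$. The copula can be taken infinitely differentiable in the interior, with a density between $1/2$ and $3/2$ (Theorem~\ref{th:fixed}).
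\end{enumerate}
\citet{PS18} assume slightly more than three derivatives. For $3<s<4$, their conclusion can thus be obtained on the whole square when $d\le3$, and by no estimator when $d\ge4$. For $d\in\{4,5,6\}$ it can still be obtained on every square $[\gamma,1-\gamma]^2$, so that there the restriction $\gamma>0$ is necessary.

Several ingredients have precedents. The rate $(t/n)^{s/(2s+d)}$ and the level $t_n$ are known from the estimation of a density at a point where it is small, for $s\le2$ \citep{PR16}. For $s>2$, a nonnegative H\"older function can be much larger near a point than at the point itself \citep{RS17}, and the usual variance bound is lost. We get around this by discarding a vanishing fraction of the covariate values, which is harmless under \eqref{eq:SA}. Trimming is used for a different purpose by \citet{NOH19}. That ranks cancel the first-order effect of the margins is the mechanism in \citet{GOV15} and \citet{PS18}, and sample splitting is a standard substitute for Donsker conditions \citep{CCD18}.

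The main work is to show that no bias correction can remove the second-order term $\beta_n(t)$. We add a rapid oscillation to the copula and prove that random shifts of one margin hide its phase. That random shifts erase high frequencies is familiar from deconvolution \citep{BG10}. Overlapping local perturbations, analysed cluster by cluster, are used for variance estimation by \citet{AL26}. Our reduction to small clusters is in the spirit of information percolation \citep{PW20}.

Section~\ref{sec:high} describes the model and gives an expansion of the empirical copula under high-level conditions. Section~\ref{sec:margins} constructs estimators of the margins that meet these conditions and derives weak convergence. The optimal rates are stated in Section~\ref{sec:rates}, and the distributions behind the lower bounds are described in Section~\ref{sec:aux}. The proofs are in the appendices.

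\section{Empirical conditional copula}\label{sec:high}

\subsection{Set-up and definitions}

We observe independent copies $(X_i,Y_{i1},Y_{i2})$, $i=1,\dots,n$, of $(X,Y_1,Y_2)\sim P$, with $X$ in $S=(0,1)^d$. Put $U_{ij}=F_j(Y_{ij}|X_i)$ and $\bU_i=(U_{i1},U_{i2})$. For $v\in[0,1]$ and $\bu\in[0,1]^2$, let
\[
 \ed{v}=\min(v,1-v),\qquad \tu=\min(\ed{u_1},\ed{u_2}).
\]
Thus $\tu$ is the distance from $\bu$ to the boundary. It is also the difference between the upper and lower Fr\'echet bounds at $\bu$.

Fix $s>0$ and let $p=\lceil s\rceil-1$. The class $\mathcal C_{s,M}$ consists of the functions whose partial derivatives of orders $0,\dots,p$ are bounded by $M$, those of order $p$ being H\"older with exponent $s-p$ and constant $M$. The model $\cP=\cP(d,s,M,\kappa)$, where $M\ge1$, is the set of laws that satisfy \eqref{eq:SA} and the following two conditions.
\begin{itemize}
\item[(G1)] The density of $X$ lies between $1/M$ and $M$ on $S$. For $j=1,2$, the function $F_j(\cdot|x)$ is continuous for each $x\in S$, and $F_j(y|\cdot)\in\mathcal C_{s,M}(S)$ for each $y\in\R$.
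\item[(G2)] On $(0,1)^2$, the copula $C$ has continuous partial derivatives $\dot C_j$ and $\ddot C_{jk}$, and
\[
 |\ddot C_{jk}(\bu)|\le\kappa\,\{u_j(1-u_j)\,u_k(1-u_k)\}^{-1/2},\qquad j,k\in\{1,2\}.
\]
\end{itemize}
Condition (G2) is that of \citet{PS18}. It holds for the Gaussian, Student, Clayton and Gumbel families \citep{OGV09}. For $d=1$, their condition (G1) implies ours for some $s>3$, after rescaling $X$. We need no derivatives in $y$, no lower bound on the conditional densities and no smoothness of the density of $X$.

Throughout, $L=\log n$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on $d,s,M,\kappa$, and $a\asymp b$ if also $b\lesssim a$. The letter $c$ denotes such constants. The sample size is assumed to exceed a number depending only on the same quantities. Estimators may be randomized.

The empirical copula of points $\hat\bU_1,\dots,\hat\bU_m\in\R^2$ is
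\begin{equation}\label{eq:empcop}
 \hat C(\bu)=\frac1m\sum_{i=1}^m\ind{\hat U_{i1}\le\hat G_1^-(u_1),\ \hat U_{i2}\le\hat G_2^-(u_2)},
\end{equation}
where $\hat G_j$ is the empirical distribution function of the $j$th coordinates and $\hat G_j^-(v)=\inf\{z:\hat G_j(z)\ge v\}$. The oracle $\hat C_n^{(or)}$ is the empirical copula of $\bU_1,\dots,\bU_n$. Its influence function is
\[
 \psi_{\bu}(\bU)=\ind{\bU\le\bu}-C(\bu)-\sum_{j=1}^2\dot C_j(\bu)\,\bigl(\ind{U_j\le u_j}-u_j\bigr),
\]
and its limit process is
\[
 \mathbb C(\bu)=\mathbb B(\bu)-\dot C_1(\bu)\,\mathbb B(u_1,1)-\dot C_2(\bu)\,\mathbb B(1,u_2),
\]
with $\mathbb B$ a $C$-Brownian bridge. On the boundary of the square, $\psi_{\bu}$ and $\mathbb C(\bu)/\tu^{\,\omega}$ are defined to be zero.

\subsection{Expansion under a relative error bound}

Near the boundary, an absolute bound on the error of the pseudo-observations is too crude. We ask instead that the error decrease like the standard deviation of a binomial proportion, down to a level $\tau$. Let $(\bU_i,W_i)$, $i=1,\dots,m$, be independent and identically distributed.
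\begin{itemize}
\item[(H1)] The vector $\bU_i$ has distribution function $C$ and is independent of $W_i$. For $j=1,2$, we have $\hat U_{ij}=g_j(U_{ij},W_i)$ with $g_j$ a fixed measurable function, and $\hat U_{ij}$ has a continuous distribution.
\item[(H2)] Almost surely, $|\hat U_{ij}-U_{ij}|\le\{\varepsilon(\ed{U_{ij}}+\tau)\}^{1/2}$ for $j=1,2$.
\end{itemize}

\begin{theorem}\label{th:high}
Let $n/2\le m\le n$, $\tau\le1$ and $L/n\le\varepsilon\le\tau/L$. Assume (G2), (H1) and (H2). With probability at least $1-n^{-4}$, the empirical copula \eqref{eq:empcop} satisfies, for all $\bu$ with $\tu\ge\tau$,
\[
 \Bigl|\hat C(\bu)-C(\bu)-\frac1m\sum_{i=1}^m\psi_{\bu}(\bU_i)\Bigr|
 \lesssim\varepsilon+(\varepsilon\tu)^{1/4}(L/n)^{1/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:high}. The functions $g_j$ need be neither monotone nor continuous.

\section{Trimmed piecewise polynomial estimators of the conditional margins}\label{sec:margins}

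\subsection{Definition of the estimator}

Recall \eqref{eq:tn} and \eqref{eq:rho}. We shall often use the identities
\begin{equation}\label{eq:beta}
 \beta_n(t)=\frac1n\Bigl(\frac nt\Bigr)^{d/(2s+d)}=t\,\Bigl(\frac{t_n}{t}\Bigr)^{2(s+d)/(2s+d)},
\end{equation}
in which the last exponent lies between $1$ and $2$. The estimator depends on a level $\tau\in[\tau_n,1]$, where $\tau_n=L^{3p+6}t_n$. Put
\begin{equation}\label{eq:tuning}
 n_0=\lceil n/L^2\rceil,\qquad h=1/\lceil(n/\tau)^{1/(2s+d)}\rceil,\qquad \varepsilon=L^{3p+5}\beta_n(\tau).
\end{equation}
By \eqref{eq:beta}, $L^5/n\le\varepsilon\le\tau/L$.

The first $n_0$ observations form a pilot sample. Divide $S$ into cubes of side $h$. On each cube, regress the pilot indicators $\ind{Y_{lj}\le y}$ on the polynomials in $X_l$ of total degree at most $p$, by least squares. Take the minimum-norm solution if there are several. Let $\hat F_j(y|x)$ be the fitted value at $x$, truncated to $[0,1]$, and let $\bar F_j(y|x)$ be the average of the same indicators over the cube containing $x$. On a cube without pilot observations, set both to zero. The retained covariate values are
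\[
 \hat S=\bigl\{x\in S:\ \ed{\bar F_j(y|x)}+\tau\le L^{3p+1}\bigl(\ed{\hat F_j(y|x)}+\tau\bigr)\text{ for all }y\in\R,\ j=1,2\bigr\}.
\]
A point is thus discarded if some fitted tail probability there is far below its average over the cube.

\begin{proposition}\label{prop:margins}
Assume (G1) and let $\tau\in[\tau_n,1]$. With probability at least $1-n^{-4}$, the set $S\setminus\hat S$ has volume $\lesssim L^{-2}$, and
\[
 |\hat F_j(y|x)-F_j(y|x)|\le\tfrac12\bigl\{\varepsilon(\ed{F_j(y|x)}+\tau)\bigr\}^{1/2}
 \qquad\text{for all }x\in\hat S,\ y\in\R,\ j=1,2.
\]
\end{proposition}

For $i>n_0$ with $X_i\in\hat S$, define the pseudo-observations
\[
 \hat U_{ij}=\hat F_j(Y_{ij}|X_i)+\zeta_{ij}/n ,
\]
where the $\zeta_{ij}$ are independent and uniform on $(0,1)$. Their only purpose is to remove ties. The \emph{empirical conditional copula} $\hat C_{n,\tau}$ is the empirical copula \eqref{eq:empcop} of these points. If there are none, set $\hat C_{n,\tau}(\bu)=u_1u_2$.

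\subsection{Weak convergence of the empirical conditional copula}

\begin{theorem}\label{th:weak}
Assume (G1), (G2) and \eqref{eq:SA}.
\begin{itemize}
\item[(i)] Let $0\le\omega<1/2$ and $s(1-2\omega)>d$. Take $\hat C_n=\hat C_{n,\tau_n}$. Then
\[
 \sup_{\bu\in[0,1]^2}\frac{n^{1/2}\,|\hat C_n(\bu)-\hat C_n^{(or)}(\bu)|}{(\tu\vee n^{-1})^{\omega}}\longrightarrow0
\]
in probability, uniformly over $\cP$. For each $P\in\cP$,
\[
 \frac{n^{1/2}\{\hat C_n(\bu)-C(\bu)\}}{(\tu\vee n^{-1})^{\omega}}\rightsquigarrow\frac{\mathbb C(\bu)}{\tu^{\,\omega}}\qquad\text{in }\ell^\infty([0,1]^2).
\]
\item[(ii)] Let $s>d/2$ and take $\hat C_n=\hat C_{n,1/L}$. For every $\gamma\in(0,1/2)$, both conclusions hold with $\omega=0$ and with $[\gamma,1-\gamma]^2$ in place of $[0,1]^2$.
\end{itemize}
\end{theorem}

Proposition~\ref{prop:margins} and Theorem~\ref{th:weak} are proved in Appendix~\ref{app:upper}. In part (i), the bandwidth is $n^{-1/(s+d)}$ up to logarithms, which is smaller than the usual $n^{-1/(2s+d)}$. Since H\"older classes are nested, the estimator may be tuned with any exponent between the threshold and the true $s$.

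\section{Optimal rates of convergence}\label{sec:rates}

In this section, ``$M$ and $\kappa$ are large'' means that $M\ge M_0$ and $\kappa\ge\kappa_0$ for constants depending only on $d$ and $s$. The proofs are in Appendix~\ref{app:rates}.

\subsection{Minimax risk}

To be optimal everywhere, the level $\tau$ has to follow the point. If $\tu\ge\tau_n$, let $\hat C_n^*(\bu)=\hat C_{n,\tau}(\bu)$, where $\tau$ is the largest of the numbers $\tau_n,2\tau_n,4\tau_n,\dots$ not exceeding $\tu$. If $\tu<\tau_n$, let $\hat C_n^*(\bu)=u_1u_2$.

\begin{theorem}\label{th:minimax}
For all $d\ge1$ and $s>0$,
\begin{equation}\label{eq:upper}
 \sup_{P\in\cP}\ \E_P\sup_{\bu\in(0,1)^2}\frac{|\hat C_n^*(\bu)-C(\bu)|}{\rho_n(\tu)}\lesssim L^{6p+12}.
\end{equation}
If $M$ and $\kappa$ are large, then for every $\bu\in(0,1)^2$, possibly depending on $n$, and every estimator $\tilde C_n$,
\begin{equation}\label{eq:lower}
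 \sup_{P\in\cP}\ \E_P|\tilde C_n(\bu)-C(\bu)|\gtrsim L^{-10}\rho_n(\tu).
\end{equation}
\end{theorem}

Ignoring logarithms, the square splits into three zones when $s>d/2$:
\[
 \rho_n(t)\asymp
 \begin{cases}
 (t/n)^{1/2} & \text{if } t\ge n^{-(2s-d)/(2s+3d)},\\
 \beta_n(t) & \text{if } t_n\le t\le n^{-(2s-d)/(2s+3d)},\\
 t & \text{if } t\le t_n .
 \end{cases}
\]
In the first zone the statistician has the rate of the oracle. In the second the margins dictate the rate. In the third, the Fr\'echet bounds cannot be improved by more than a logarithmic factor, whereas the oracle remains informative down to $t$ of order $1/n$. For $s<d/2$ the first zone disappears. Taking $\bu=(t,t)$ shows that the tail dependence ratio $C(t,t)/t$ has minimax risk $\rho_n(t)/t$, again up to logarithms.

\begin{corollary}\label{cor:sup}
Let $0\le\omega<1/2$ and let $M$ and $\kappa$ be large. Up to powers of $\log n$, the minimax risk over $\cP$ for the loss $\sup_{\bu\in(0,1)^2}|\tilde C_n(\bu)-C(\bu)|/\tu^{\,\omega}$ is
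\[
 n^{-1/2}+n^{-(1-\omega)s/(s+d)} .
\]
\end{corollary}

\subsection{Failure at a fixed distribution}

A minimax bound does not by itself exclude weak convergence at every fixed $P$, since the least favourable law may change with $n$. The next theorem does.

\begin{theorem}\label{th:fixed}
Let $M$ and $\kappa$ be large. There are points $\bu_n$ with $t_n/4<t_{\bu_n}\le t_n$ such that the following holds. For every sequence of estimators $\tilde C_n$ there is a law $P\in\cP$, not depending on $n$, under which
\[
 \limsup_{n\to\infty}\ \Pr\bigl\{|\tilde C_n(\bu_n)-C(\bu_n)|\ge n^{-\alpha}\bigr\}=1\qquad\text{for every }\alpha>\frac{s}{s+d}.
\]
In particular, if $0\le\omega<1/2$ and $s(1-2\omega)<d$, then
\[
 \sup_{\bu\in[0,1]^2}\frac{n^{1/2}|\tilde C_n(\bu)-C(\bu)|}{(\tu\vee n^{-1})^\omega}
\]
is not bounded in probability. The law $P$ can be chosen such that:
\begin{itemize}
\item[(a)] $X$ is uniform and $F_2(\cdot|x)$ is the standard logistic distribution function;
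\item[(b)] $F_1\in\mathcal C_{s,M}(\R\times S)$ as a function of $(y,x)$, and $\partial_yF_1$ is at least half the logistic density;
\item[(c)] $C$ is infinitely differentiable on $(0,1)^2$, its density lies between $1/2$ and $3/2$, and $u_1^{i-1}\partial_1^i\partial_2^jC(\bu)$ is bounded for all $i,j\ge0$.
\end{itemize}
\end{theorem}

By (a) and (b), for $3<s\le4$ this law satisfies the $d$-dimensional version of all the distributional conditions of \citet{PS18}. By (c), adding scale-invariant bounds on higher derivatives of $C$ to (G2) does not lower the threshold.

\subsection{Further comments}

\paragraph{The rate $n^{-1/4}$ for the margins.}
For $s>d/2$, the margins can be estimated uniformly at a rate $o(n^{-1/4})$; take $\tau=1$ in \eqref{eq:raw}. For $d/2<s<d$, Theorem~\ref{th:fixed} shows that this familiar requirement does not make $\sqrt n$-consistency on the whole square possible.

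\paragraph{Structured margins.}
Condition (G1) bounds the derivatives of $F_j(y|\cdot)$ by a constant that does not shrink with the tail probability. In many location-scale models they do shrink. Our lower bounds make no claim about such submodels, nor about copulas whose second derivatives stay bounded up to the boundary.

\paragraph{What is not settled.}
The powers of $\log n$ in \eqref{eq:upper} and \eqref{eq:lower} do not match, so the threshold cases $s(1-2\omega)=d$ and, in the interior, $s=d/2$ remain undecided. Our tuning is chosen for ease of proof and not for practical use. We do not claim that the doubly smoothed estimator of \citet{PS18} itself converges on the whole square.

\section{Auxiliary results on the least favourable distributions}\label{sec:aux}

Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$, has compact support in $(-1/2,1/2)$, and satisfies
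\begin{equation}\label{eq:gevrey}
 \sup|\chi^{(i)}|\le c^{\,i}(i!)^2,\qquad i\ge1 .
\end{equation}
Such a function is obtained by convolving an indicator with a rescaled and normalized version of $\exp\{-1/(1-z^2)\}\ind{|z|<1}$. Write $\chi_t(v)=\chi(v/t-1)$ and $\bar\chi=\chi/\int\chi$. Fix also a smooth $\varphi\ge0$ with compact support in $(-1,1)^d$ and $\sum_{\nu\in\mathbb Z^d}\varphi(\cdot-\nu)=1$. Let $\Lambda$ be the standard logistic distribution function.

Let $0<t\le t'\le1/2$. We call $\{\bu:|u_1-t|<t/2\}$ \emph{the strip}. A \emph{base copula} is a copula $C_0$ with a positive density $c_0$ such that
\begin{equation}\label{eq:base}
 c_0(\bu)=b(u_2)\ \text{ on the strip},\qquad b(u_2)\ge\frac{4}{9t'}\ \text{ if }|u_2-t'|<t'/2 ,
\end{equation}
for some function $b$. In particular, $|\chi_{t'}'|\lesssim b$. Let $1/h$ be an integer and let
\begin{equation}\label{eq:par}
 0<a\le a_0,\qquad \lambda\ge1,\qquad 0<\eta\le(a/\lambda)^2,
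\end{equation}
where $a_0\le1/4$ is a small constant depending only on $d$. For a phase $\theta\in\R$ and numbers $\xi_\nu\in[-1/2,1/2]$, $\nu\in\{0,\dots,1/h\}^d$, define
\begin{align*}
 G_\theta(z)&=\chi(4z)\sin(\lambda z/a+\theta), &
 C_\theta(\bu)&=C_0(\bu)+t\eta\,G_\theta(u_1/t-1)\,\chi_{t'}(u_2),\\
 \xi(x)&=\sum_\nu\xi_\nu\,\varphi(x/h-\nu), &
 T_x(v)&=v+ta\,\xi(x)\,\chi_t(v).
\end{align*}
Let $P_{\xi,\theta}$ be the law under which $X$ is uniform on $S$, \eqref{eq:SA} holds with copula $C_\theta$, and
\[
 F_1(y|x)=T_x(\Lambda(y)),\qquad F_2(y|x)=\Lambda(y).
\]
The phase determines the value of the copula at $(t,t')$:
\begin{equation}\label{eq:gap}
 C_\theta(t,t')=C_0(t,t')+t\eta\sin\theta .
\end{equation}

\begin{lemma}\label{lem:valid}
If $a_0$ is small enough, $C_\theta$ is a copula with density between $c_0/2$ and $3c_0/2$, and $T_x$ is a bijection of $[0,1]$ with $T_x'\ge1/2$. The difference $C_\theta-C_0$ satisfies the inequality in (G2) with a universal constant. If $ta\le(2h)^s$, then $F_1\in\mathcal C_{s,M_1}(\R\times S)$ with $M_1$ depending only on $d$ and $s$.
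\end{lemma}

Now draw the $\xi_\nu$ independently from the density $\bar\chi$, and then draw $n$ observations from $P_{\xi,\theta}$. Let $Q_\theta$ be the resulting law of the sample. The following proposition is the core of the lower bounds.

\begin{proposition}\label{prop:phase}
If $a_0$ is small enough, \eqref{eq:base} and \eqref{eq:par} hold, and
\[
 \lambda\ge L^5,\qquad nh^d\ge L^2,\qquad nh^d\,ta^2\le a_0,
\]
then $\sup_\theta\|Q_\theta-Q_0\|_{\mathrm{TV}}\lesssim1/n$.
\end{proposition}

Both results are proved in Appendix~\ref{app:phase}.

\appendix

\section{Proof of Theorem~\ref{th:high}}\label{app:high}

Let $P_m$ be the empirical measure of the vectors $(\bU_i,\hat\bU_i)$. In this appendix, $P$ denotes their common law. We work on the event of Lemma~\ref{lem:conc}(b) for the class formed by the indicators $\ind{U_j\le z}$ and the functions
\begin{equation}\label{eq:class}
 (\ind{\hat U_1\le z_1}-c_2)(\ind{\hat U_2\le z_2}-c_1)-(\ind{U_1\le u_1}-c_2)(\ind{U_2\le u_2}-c_1),
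\end{equation}
where $z_j\in\R$ and $u_j,c_j\in[0,1]$. Fix $\bu$ with $t=\tu\ge\tau$. Put $v_j=\ed{u_j}$ and $\Delta_j=(\varepsilon v_j)^{1/2}$, so that $\varepsilon\le\Delta_j\le L^{-1/2}v_j$.

\paragraph{Preliminary step: location of the quantiles.}
Since $\ed{U_j}+\tau\le2v_j+|U_j-u_j|$, condition (H2) gives
\begin{equation}\label{eq:half}
 |\hat U_j-U_j|\le\sqrt2\,\Delta_j+(\varepsilon|U_j-u_j|)^{1/2}\le2\Delta_j+\tfrac12|U_j-u_j| .
\end{equation}
For $|z-u_j|\le v_j/2$ we have $|P_m\ind{U_j\le z}-z|\lesssim(v_jL/n)^{1/2}+L/n\lesssim\Delta_j$. Hence there is a constant $k_1$ such that
\[
 P_m\ind{U_j\le u_j-k_1\Delta_j}<u_j\le P_m\ind{U_j\le u_j+k_1\Delta_j}.
\]
Let $k_2=3k_1/2+2$. By \eqref{eq:half}, $U_j\le u_j+k_1\Delta_j$ implies $\hat U_j\le u_j+k_2\Delta_j$, and $U_j>u_j-k_1\Delta_j$ implies $\hat U_j>u_j-k_2\Delta_j$. Therefore $|\hat G_j^-(u_j)-u_j|\le k_2\Delta_j$.

Now let $z_j$ be any number with $|z_j-u_j|\le k_2\Delta_j$. Put
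\[
 I_j=\ind{U_j\le u_j},\qquad D_j=\ind{\hat U_j\le z_j}-I_j .
\]
By \eqref{eq:half} again, $D_j=0$ unless $U_j$ lies in the interval $J_j$ with centre $u_j$ and radius $(2k_2+4)\Delta_j$. This radius is at most $v_j/2$. Let $f$ be the function \eqref{eq:class} with $c_j=\dot C_j(\bu)$, that is,
\[
 f=D_1\{I_2-\dot C_1(\bu)\}+D_2\{I_1-\dot C_2(\bu)\}+D_1D_2 .
\]

\paragraph{First step: the mean of $f$.}
By (H1), $D_1$ is a function of $(U_1,W)$, and $\E(I_2\mid U_1,W)=\dot C_1(U_1,u_2)$. By (G2),
\begin{equation}\label{eq:lip}
 |\dot C_1(w,u_2)-\dot C_1(\bu)|\lesssim\Delta_1/v_1,\qquad w\in J_1 .
\end{equation}
The mean of the first term of $f$ is therefore $\lesssim\Delta_1^2/v_1=\varepsilon$ in absolute value, and likewise for the second. The bound on $\ddot C_{12}$ gives
\[
 P|D_1D_2|\le\Pr(\bU\in J_1\times J_2)\lesssim\Delta_1\Delta_2(v_1v_2)^{-1/2}=\varepsilon .
\]
Thus $|Pf|\lesssim\varepsilon$.

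\paragraph{Second step: the variance of $f$.}
Let $w\in J_1$ and $q=\dot C_1(w,u_2)$. Given $U_1=w$, the mean of $\{I_2-\dot C_1(\bu)\}^2$ is
\[
 q(1-q)+\{q-\dot C_1(\bu)\}^2\le\ed{\dot C_1(\bu)}+2|q-\dot C_1(\bu)|\lesssim(t/v_1)^{1/2},
\]
by Lemma~\ref{lem:G2}, \eqref{eq:lip} and $\varepsilon\le t$. The first term of $f$ thus has second moment $\lesssim\Delta_1(t/v_1)^{1/2}=(\varepsilon t)^{1/2}$. The same holds for the second term, and the third has second moment $\lesssim\varepsilon$. Hence $Pf^2\lesssim(\varepsilon t)^{1/2}$ and, on our event,
\[
 |P_mf|\lesssim\varepsilon+(\varepsilon t)^{1/4}(L/n)^{1/2}.
\]

This bound holds for all admissible $z_1,z_2$ at once, so we may take $z_j=\hat G_j^-(u_j)$. Almost surely there are no ties, so that $|\hat G_j(z_j)-u_j|\le1/m$. Expanding the products in \eqref{eq:class} gives
\[
 P_mf=\hat C(\bu)-C(\bu)-P_m\psi_{\bu}-\sum_{j=1}^2\dot C_j(\bu)\{\hat G_j(z_j)-u_j\},
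\]
and the theorem follows. \qed

\section{Proofs for Section~\ref{sec:margins}}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:margins}}

We drop the index $j$. Put $N=n_0h^d$ and $\varepsilon_0=L^3\beta_n(\tau)$. By \eqref{eq:beta} and \eqref{eq:tuning},
\begin{equation}\label{eq:orders}
 L/N\lesssim\varepsilon_0,\qquad h^{2s}\le\varepsilon_0\tau,\qquad L^{3p+2}\varepsilon_0=\varepsilon\le\tau/L .
\end{equation}
In particular, $N\gtrsim L^4$ and $h^s\le\tau$, and there are at most $n$ cubes.

\paragraph{Preliminary step: the error before trimming.}
Let $B$ be a cube and $N_B$ the number of pilot covariates in it. Map $B$ affinely onto the unit cube, and let $r(x)$ be the vector of monomials of degree at most $p$ in the new coordinates. Its entries lie in $[0,1]$. With sums over the pilot points in $B$, the fit before truncation is
\[
 r(x)^\top\Gamma_B^{-1}\frac1{N_B}\sum_lr(X_l)\ind{Y_l\le y},\qquad \Gamma_B=\frac1{N_B}\sum_lr(X_l)r(X_l)^\top .
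\]
In the new coordinates, the density of $X$ given $X\in B$ is at least $M^{-2}$. By the inequalities of Chernoff and Hoeffding, with probability at least $1-n^{-5}$ we have $N_B\gtrsim N$ and $\|\Gamma_B^{-1}\|\lesssim1$ for all $B$. Condition on pilot covariates with this property.

Let $\mu(y)=N_B^{-1}\sum_lF(y|X_l)$, a continuous distribution function. Each coordinate of $N_B^{-1}\sum_lr(X_l)\ind{Y_l\le y}$ has variance at most $\ed{\mu(y)}/N_B$. Apply Bernstein's inequality at points $y$ where $\mu$ takes the values $1/n,\dots,(n-1)/n$. Each coordinate is nondecreasing in $y$, and its mean increases by at most $1/n$ between consecutive points, including $\pm\infty$. Hence, with probability at least $1-n^{-5}$, its deviation from its mean is
\[
 \lesssim(\ed{\mu(y)}L/N)^{1/2}+L/N
\]
for all $y$, all cubes and both margins. The fit reproduces polynomials of degree $p$, and on $B$ the function $F(y|\cdot)$ is within $ch^s$ of such a polynomial. So the bias is $\lesssim h^s$. Suppressing the arguments $y$ and $x\in B$, we get from \eqref{eq:orders} that
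\begin{equation}\label{eq:raw}
 |\hat F-F|+|\bar F-\mu|\lesssim\{\varepsilon_0(\ed\mu+\tau)\}^{1/2}.
\end{equation}
Since $\varepsilon_0/\tau\to0$, the quantities $\ed{\bar F}+\tau$ and $\ed\mu+\tau$ are within a factor $2$ of each other.

\paragraph{First step: the error on $\hat S$.}
Let $x\in\hat S$ and $E=|\hat F-F|$. By \eqref{eq:raw} and the definition of $\hat S$,
\[
 E^2\lesssim\varepsilon_0L^{3p+1}(\ed{\hat F}+\tau)\le(\varepsilon/L)(\ed F+\tau+E).
\]
As $\varepsilon/L\le\tau$, this gives $E^2\lesssim(\varepsilon/L)(\ed F+\tau)$, which implies the stated bound.

\paragraph{Second step: the volume of $S\setminus\hat S$.}
For $1\le i\le\lceil\log_2n\rceil$, choose $y_i$ with $\mu(y_i)=2^{-i}$. Let $q_i$ be the $L^{-3}$-quantile of $F(y_i|\cdot)$ under the uniform law on $B$. The set where $F(y_i|\cdot)\le q_i$ has relative volume at least $L^{-3}$. Lemma~\ref{lem:remez}, applied to the Taylor polynomial of $F(y_i|\cdot)$, gives
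\[
 2^{-i}\le\sup_{x\in B}F(y_i|x)\lesssim L^{3p}(q_i+h^s).
\]
The set where $F(y_i|\cdot)<q_i$ has relative volume at most $L^{-3}$. Let $x\in B$ lie outside all these sets, and let $y\in\R$. If $\mu(y)>1/n$, choose $i$ with $2^{-i}<\mu(y)\le2^{1-i}$. Then $y>y_i$, and so $F(y|x)\ge q_i$. Therefore
\[
 \mu(y)\lesssim L^{3p}\{F(y|x)+\tau\}.
\]
This is trivially true when $\mu(y)\le1/n$. The same argument applies to $1-\mu$ and $1-F$. Outside a subset of $B$ of relative volume $\lesssim L^{-2}$, we thus have $\ed\mu+\tau\lesssim L^{3p}(\ed F+\tau)$ for all $y$ and both margins.

For such $x$, \eqref{eq:raw} and \eqref{eq:orders} give $|\hat F-F|\le(\ed F+\tau)/2$. Consequently,
\[
 \ed{\bar F}+\tau\lesssim L^{3p}(\ed F+\tau)\le2L^{3p}(\ed{\hat F}+\tau),
\]
and $x\in\hat S$. \qed

\subsection{Proof of Theorem~\ref{th:weak}}

Write $A_n(\bu)=n^{-1}\sum_{i=1}^n\psi_{\bu}(\bU_i)$.

\begin{fact}\label{fact:exp}
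Let $P\in\cP$ and $\tau\in[\tau_n,1]$, and let $\varepsilon$ be as in \eqref{eq:tuning}. With probability at least $1-n^{-3}$, both $\hat C=\hat C_{n,\tau}$ and $\hat C=\hat C_n^{(or)}$ satisfy
\begin{align}
 |\hat C(\bu)-C(\bu)-A_n(\bu)|&\lesssim\varepsilon+(\varepsilon\tu)^{1/4}(L/n)^{1/2}+\{\tu/(nL)\}^{1/2} &&\text{if }\tu\ge\tau,\label{eq:F1}\\
 |\hat C(\bu)-C(\bu)|&\le\tu+4/n &&\text{for all }\bu,\label{eq:F2}\\
 |A_n(\bu)|&\lesssim(\tu L/n)^{1/2}+L/n &&\text{for all }\bu.\label{eq:F3}
\end{align}
\end{fact}

\begin{proof}
Let $\mathcal I=\{i>n_0:X_i\in\hat S\}$ and $m=|\mathcal I|$. With probability at least $1-2n^{-4}$, the conclusions of Proposition~\ref{prop:margins} hold and, by Hoeffding's inequality, $n-m\lesssim n/L^2$. Condition on the pilot sample and on $\mathcal I$. Put $W_i=(X_i,\zeta_{i1},\zeta_{i2})$. By \eqref{eq:SA}, the pairs $(\bU_i,W_i)$, $i\in\mathcal I$, are independent and identically distributed, with $\bU_i\sim C$ independent of $W_i$. Since $Y_{ij}=F_j^-(U_{ij}|X_i)$ almost surely, (H1) holds. Proposition~\ref{prop:margins} and $1/n\le(\varepsilon\tau)^{1/2}/2$ give (H2). So Theorem~\ref{th:high} applies to $\hat C_{n,\tau}$.

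Next consider the sums of $\psi_{\bu}(\bU_i)$ over the pilot indices, over $\mathcal I$, and over the discarded indices. Each has independent terms with $\bU_i\sim C$, the last two conditionally on $\mathcal I$. By Lemmas~\ref{lem:conc}(b) and~\ref{lem:G2}, with probability at least $1-n^{-5}$ such a sum with $m'$ terms is $\lesssim(m'\tu L)^{1/2}+L$ in absolute value, for all $\bu$. This gives \eqref{eq:F3}. Because $n-m\lesssim n/L^2$, it also gives
\[
 \Bigl|\frac1m\sum_{i\in\mathcal I}\psi_{\bu}(\bU_i)-A_n(\bu)\Bigr|\lesssim\{\tu/(nL)\}^{1/2}+L/n ,
\]
and \eqref{eq:F1} follows. For the oracle, use Theorem~\ref{th:high} with $m=n$ and $\hat U_{ij}=U_{ij}$. Finally, \eqref{eq:F2} follows from the Fr\'echet bounds, since the margins of $\hat C$ are within $2/n$ of the identity.
\end{proof}

\paragraph{First step: equivalence with the oracle.}
For (i), take $\tau=\tau_n$, so that $\varepsilon\le\tau_n$. Use \eqref{eq:F1} when $\tu\ge\tau_n$, and \eqref{eq:F2} and \eqref{eq:F3} otherwise. For both versions of $\hat C$,
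\[
 \sup_{\bu}\frac{n^{1/2}|\hat C(\bu)-C(\bu)-A_n(\bu)|}{(\tu\vee n^{-1})^\omega}
 \lesssim n^{1/2}\tau_n^{1-\omega}+L^{1/2}\bigl(\tau_n^{1/4}+\tau_n^{1/2-\omega}\bigr)+L^{-1/2}+Ln^{\omega-1/2}.
\]
The condition $s(1-2\omega)>d$ is the same as $(1-\omega)s/(s+d)>1/2$, so the right-hand side tends to zero. For (ii), $\tau=1/L$ is eventually below $\gamma$. Moreover, $\varepsilon$ equals $n^{-2s/(2s+d)}$ times a power of $L$, which is $o(n^{-1/2})$. The right-hand side of \eqref{eq:F1} is then $o(n^{-1/2})$.

\paragraph{Second step: convergence of the linear term.}
On each square $[\gamma,1-\gamma]^2$, Donsker's theorem and the continuous mapping theorem give $n^{1/2}A_n\rightsquigarrow\mathbb C$. This proves (ii). For (i), split the rest of the square dyadically according to $\tu$. By Lemmas~\ref{lem:conc}(a) and~\ref{lem:G2},
\[
 \E\sup_{\tu\le2^{-k_0}}\frac{n^{1/2}|A_n(\bu)|}{(\tu\vee n^{-1})^\omega}
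 \lesssim\sum_{k=k_0}^{\lceil\log_2n\rceil}2^{k\omega}\bigl\{(k2^{-k})^{1/2}+kn^{-1/2}\bigr\}.
\]
As $n\to\infty$, the sum tends to $\sum_{k\ge k_0}k^{1/2}2^{-k(1/2-\omega)}$, which vanishes as $k_0\to\infty$. By convergence on interior squares and Fatou's lemma, the same series bounds the mean of $\sup_{\tu\le2^{-k_0}}|\mathbb C(\bu)|/\tu^{\,\omega}$, up to a constant. The weighted process and its limit are therefore approximated in probability by their restrictions to interior squares, and weak convergence on $[0,1]^2$ follows. \qed

\section{Proofs for Section~\ref{sec:aux}}\label{app:phase}

\subsection{Proof of Lemma~\ref{lem:valid}}

The difference $C_\theta-C_0$ is supported in $(t/2,3t/2)\times(t'/2,3t'/2)$, and
\begin{equation}\label{eq:der}
 |\partial_1^i\partial_2^j(C_\theta-C_0)|\le c_{ij}\,t\eta\,\{\lambda/(at)\}^i\,(t')^{-j}.
\end{equation}
For $i=j=1$, the bound is $\lesssim a/t'$. By \eqref{eq:base}, the density changes by a factor $1+O(a)$, and the margins do not change. For $i+j=2$, the bound is $\lesssim t^{1-i}(t')^{-j}\le t^{-i/2}(t')^{-j/2}$, which gives the inequality in (G2). Next, $T_x'(v)=1+a\xi(x)\chi'(v/t-1)\ge1/2$, and $T_x$ is the identity outside $(t/2,3t/2)$.

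Each derivative of $\Lambda$ is bounded by a multiple of $\Lambda$. Hence each derivative of $y\mapsto\chi_t(\Lambda(y))$ is bounded uniformly in $t$. For $0\le i\le p+1$, the derivatives of order $i$ of $ta\,\xi(\cdot)$ are bounded by a multiple of $h^{s-i}$. Those of order at most $p$ are therefore bounded, and their increments are at most a multiple of $h^{s-p}\min(1,|x-x'|/h)\le|x-x'|^{s-p}$. The last claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:phase}}

Call the cubes of side $h$ \emph{cells}, and condition on the cell in which each $X_i$ falls. The law of these labels does not involve $(\xi,\theta)$. There are at most $n$ cells. Outside an event of probability at most $1/n$, each cell $B$ contains $N_B\le2nh^d$ observations, so that
\begin{equation}\label{eq:weakcell}
 N_B\,ta^2\le2a_0 .
\end{equation}
We assume this from now on. Let $K=\lceil3L\rceil$.

\paragraph{Preliminary step: the likelihood.}
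Replace the responses by $\bm V=(\Lambda(Y_1),\Lambda(Y_2))$. Given $X=x$, the vector $(T_x(V_1),V_2)$ has distribution function $C_\theta$. Write $z=v_1/t-1$. By \eqref{eq:base}, the conditional density of $\bm V$ with respect to $C_0$ is $\ell(\bm v;\xi(x),\theta)$, where
\begin{equation}\label{eq:lik}
 \ell(\bm v;w,\theta)=1+aw\,\chi'(z)+\eta\,G_\theta'(z+aw)\,\chi_{t'}'(v_2)/b(v_2),\qquad |w|\le1/2 .
\end{equation}
To see this, note that $G_\theta'(z+aw\chi(z))$ and $G_\theta'(z+aw)$ both vanish unless $|z|<1/4$, and that $\chi=1$ and $\chi'=0$ there. We have
\[
 G_\theta'(z+aw)=4\chi'(4z+4aw)\sin\vartheta+(\lambda/a)\,\chi(4z+4aw)\cos\vartheta,\qquad \vartheta=\lambda z/a+\lambda w+\theta .
\]
The operator $\cD=\partial_w-\lambda\partial_\theta$ annihilates $\vartheta$, so applying it creates no further factor $\lambda$. From \eqref{eq:gevrey} and \eqref{eq:par},
\begin{equation}\label{eq:likbounds}
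 |\ell-1|+|\partial_w\ell|+|\partial_\theta\ell|\lesssim a,\qquad |\cD^i\ell|\le a\,(cK^2)^i\quad(1\le i\le K).
\end{equation}
All the left-hand sides vanish outside the strip, which has probability $t$ under $C_0$. We take $a_0$ so small that $\ell\ge1/2$. The constants in this proof depend only on $d$ and on the fixed functions $\chi$ and $\varphi$.

Consider the reference law under which the observations in $B$ are independent, with $X$ uniform on $B$ and $\bm V\sim C_0$ independent of $X$. Write $\E_0$ for its expectation and $\|\cdot\|_1$ for its $L^1$ norm. With respect to it, the data in $B$ have density
\[
 Z_B(\xi,\theta)=\prod_{l:X_l\in B}\ell(\bm V_l;\xi(X_l),\theta).
\]
This involves only $\theta$ and the $\xi_\nu$ at the $2^d$ vertices of $B$. On functions of $(\xi,\theta)$, let $\cD=\sum_\nu\partial_{\xi_\nu}-\lambda\partial_\theta$. Because the translates of $\varphi$ sum to one, this operator acts on each factor of $Z_B$ as the operator $\cD$ above.

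\begin{fact}\label{fact:minor}
Let $\pi_0=e^{-3}3^{-d}$. If $a_0$ is small enough, then
\[
 Z_B(\xi,\theta)=(1-\pi_0)\,Z_B^\circ+\pi_0\,R_B(\xi,\theta),
\]
where $Z_B^\circ$ and $R_B(\xi,\theta)$ are probability densities and $Z_B^\circ$ does not depend on $(\xi,\theta)$.
\end{fact}

\begin{proof}
The functions $(x,\bm v)\mapsto\log\ell(\bm v;\xi(x),\theta)$, $x\in B$, are indexed by a bounded subset of $\R^{2^d+1}$. By \eqref{eq:likbounds}, both their envelope and their Lipschitz constant in the parameter are at most $ca$ times the indicator of the strip. That function has $L^2$ norm $ca\,t^{1/2}$. Since $\E_0\ell=1$, we also have $|\E_0\log\ell|\lesssim ta^2$. Lemma~\ref{lem:conc}(c) and \eqref{eq:weakcell} give
\[
 \E_0\sup_{\xi,\theta}|\log Z_B|\lesssim(N_Bta^2)^{1/2}+N_Bta^2\lesssim a_0^{1/2}.
\]
Choose $a_0$ so that the left-hand side is at most $\pi_0$. By Jensen's inequality, $\E_0\inf_{\xi,\theta}Z_B\ge e^{-\pi_0}\ge1-\pi_0$. Take for $Z_B^\circ$ this infimum, normalized to have integral one.
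\end{proof}

\begin{fact}\label{fact:slow}
For $0\le i\le K$ and all $(\xi,\theta)$, we have $\|\cD^iR_B\|_1\le(cK^3)^i$.
\end{fact}

\begin{proof}
The case $i=0$ is clear. For $i\ge1$ we have $\cD^iR_B=\cD^iZ_B/\pi_0$. Write $\ell_l$ for the factors of $Z_B$. By Leibniz's rule,
\[
 \frac{\cD^iZ_B}{Z_B}=\sum_{1\le|\mathcal A|\le i}H_{\mathcal A},\qquad
 H_{\mathcal A}=\sum_{\sigma}\ \prod_{l\in\mathcal A}\frac{\cD^{|\sigma^{-1}(l)|}\ell_l}{\ell_l},
\]
where $\mathcal A$ runs over sets of observations in $B$, and $\sigma$ over the maps from $\{1,\dots,i\}$ onto $\mathcal A$. Under the law with density $Z_B$, the observations are independent. Each ratio $\cD^j\ell_l/\ell_l$ with $j\ge1$ is centred, because $\E_0\ell_l=1$ for all parameter values. The $H_{\mathcal A}$ are therefore orthogonal.

By \eqref{eq:likbounds}, such a ratio has second moment at most $2ta^2(cK^2)^{2j}$. There are at most $K^i$ maps $\sigma$, so the second moment of $H_{\mathcal A}$ is at most $(cK^3)^{2i}(2ta^2)^{|\mathcal A|}$. By the Cauchy--Schwarz inequality and \eqref{eq:weakcell},
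\[
 \|\cD^iZ_B\|_1^2\le(cK^3)^{2i}(1+2ta^2)^{N_B}\le e\,(cK^3)^{2i}.
\]
Enlarging $c$ absorbs the factors $e$ and $1/\pi_0$.
\end{proof}

\paragraph{First step: reduction to small clusters.}
By Fact~\ref{fact:minor}, the sample can be generated as follows. Declare each cell \emph{open} with probability $\pi_0$, independently of the other cells and of $\xi$. Draw the data in an open cell from $R_B(\xi,\theta)$, and those in any other cell from $Z_B^\circ$. Revealing which cells are open can only increase the total variation distance, so we condition on this information too.

Call two cells adjacent if they share a vertex, and call the connected components of the open cells \emph{clusters}. In a graph with degrees at most $3^d$, a given node lies in at most $(e3^d)^k$ connected sets of size $k$. The probability that some cluster has $L$ cells or more is therefore at most $n(e3^d\pi_0)^L=1/n$. Suppose that this does not happen.

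Different clusters involve disjoint sets of the variables $\xi_\nu$. After $\xi$ is integrated out, the data in different clusters are thus independent. They are also independent of the data in the remaining cells, whose law is free of $\theta$. It suffices to show that the law of the data in one cluster changes by $O(n^{-3})$ in total variation as $\theta$ varies.

\paragraph{Second step: one cluster.}
The density of the data in a cluster is
\[
 q_\theta=\int\Phi(\xi,\theta)\,\diff\xi,\qquad \Phi(\xi,\theta)=\prod_BR_B(\xi,\theta)\prod_\nu\bar\chi(\xi_\nu),
\]
where $B$ runs over the cells of the cluster and $\nu$ over their vertices. The function $\Phi$ is smooth and compactly supported in $\xi$, so any derivative with respect to some $\xi_\nu$ integrates to zero. Hence
\[
 (-\lambda\,\partial_\theta)^Kq_\theta=\int\cD^K\Phi\,\diff\xi .
\]
The product $\Phi$ has at most $(2^d+1)L$ factors. Expand $\cD^K\Phi$ by Leibniz's rule. In each term, integrate the absolute value first over the data, cell by cell, and then over $\xi$. Fact~\ref{fact:slow} and the bound $\int|\bar\chi^{(i)}|\le(cK^2)^i$, $0\le i\le K$, give
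\[
 \|\partial_\theta^Kq_\theta\|_1\le\Bigl\{\frac{(2^d+1)L\,cK^3}{\lambda}\Bigr\}^K\le e^{-K}\le n^{-3},
\]
because $\lambda\ge L^5$. Finally, $\theta\mapsto q_\theta$ has period $2\pi$. After $K$ integrations by parts, its Fourier coefficient of order $k\ne0$ has $L^1$ norm at most $|k|^{-K}n^{-3}$. Summing over $k\neq 0$ yields $\|q_\theta-q_0\|_1\lesssim n^{-3}$. \qed

\section{Proofs for Section~\ref{sec:rates}}\label{app:rates}

\subsection{Proof of Theorem~\ref{th:minimax} and Corollary~\ref{cor:sup}}

\paragraph{First step: the upper bound.}
Write $t=\tu$. If $t<\tau_n$, the error is at most $t$ by the Fr\'echet bounds. By \eqref{eq:beta}, $t/\rho_n(t)\le(\tau_n/t_n)^2=L^{6p+12}$.

If $t\ge\tau_n$, then $\rho_n(t)\asymp(t/n)^{1/2}+\beta_n(t)$, and the level $\tau$ used at $\bu$ satisfies $\beta_n(\tau)\le2\beta_n(t)$. There are $O(L)$ levels. Outside an event of probability $O(Ln^{-3})$, \eqref{eq:F1} and \eqref{eq:F3} bound the error at all such points by a multiple of $L^{3p+5}\rho_n(t)$. On the exceptional event, use that the error is at most $1$ and that $\rho_n(t)\ge1/n$. This proves \eqref{eq:upper}.

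\paragraph{Second step: a base copula for the lower bound.}
The model is invariant under exchanging the responses and changing their signs. We may thus assume that $\bu=(t,t')$ with $t\le t'\le1/2$. Fix a smooth distribution function $H$ on $(0,2)$ whose density has compact support, is at most $2/3$, and equals $2/3$ on $[1/2,3/2]$. With $H_1(v)=H(v/t)$ and $H_2(v)=H(v/t')$, define
\[
 C_0(\bm v)=t\,H_1(v_1)H_2(v_2)+\frac{\{v_1-tH_1(v_1)\}\{v_2-tH_2(v_2)\}}{1-t}.
\]
Since $tH_j'\le2/3$, this is a copula with a positive density. On the strip, $tH_1'=2/3$, and \eqref{eq:base} follows. Moreover,
\[
 |\partial_1^2C_0|\lesssim\frac{\ind{v_1\le2t}}{t},\qquad
 |\partial_2^2C_0|\lesssim\frac{\ind{v_2\le2t'}}{t'},\qquad
 c_0\lesssim1+\frac{\ind{v_1\le2t,\,v_2\le2t'}}{t'},
\]
so (G2) holds with a universal constant.

We use the following elementary bound. If $C(\bu)$ takes two values $2g$ apart under two priors on $\cP$, and the two laws of the sample are at total variation distance at most $1/2$, then every estimator has maximal risk at least $g/2$.

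\paragraph{Third step: the oracle term.}
Take logistic margins, uniform covariates, and the copulas $C_0\pm t\eta\,\chi_t(v_1)\chi_{t'}(v_2)$, where $\eta=c_*\min\{1,(nt)^{-1/2}\}$ and $c_*$ is small. As in Lemma~\ref{lem:valid}, both laws are in $\cP$. Their densities with respect to $C_0$ are $1+O(\eta)$ on the strip and $1$ elsewhere. For $n$ observations, the chi-square divergence from the law with copula $C_0$ is $\{1+O(t\eta^2)\}^n-1=O(c_*^2)$. The risk is therefore $\gtrsim\min\{t,(t/n)^{1/2}\}$.

\paragraph{Fourth step: the term due to the margins.}
Let $\bar t=t\vee t_n$ and take
\[
 h=1/\lceil(n/\bar t\,)^{1/(2s+d)}\rceil,\qquad a=a_0h^s/\bar t,\qquad \lambda=L^5,\qquad \eta=(a/\lambda)^2 .
\]
By \eqref{eq:beta}, $h^{2s}\le\bar t\beta_n(\bar t\,)\le\bar t^{\,2}$, so that $a\le a_0$. Further,
\[
 ta\le h^s,\qquad nh^d\asymp1/\beta_n(\bar t\,)\ge1/t_n,\qquad nh^dta^2\le a_0^2\,nh^{2s+d}/\bar t\le a_0 .
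\]
By Lemma~\ref{lem:valid}, all the laws $P_{\xi,\theta}$ are in $\cP$. Proposition~\ref{prop:phase} shows that $Q_{\pi/2}$ and $Q_{-\pi/2}$ are at distance $O(1/n)$. By \eqref{eq:gap}, the risk is at least
\[
 t\eta/2\asymp L^{-10}\,(t/\bar t\,)\,\beta_n(\bar t\,)=L^{-10}\min\{t,\beta_n(t)\}.
\]
Since $\rho_n(t)\le\min\{t,(t/n)^{1/2}\}+\min\{t,\beta_n(t)\}$, the last two steps prove \eqref{eq:lower}.

For the corollary, note that $t^{-\omega}(t/n)^{1/2}$ increases with $t$, while $t^{-\omega}\min\{t,\beta_n(t)\}$ is largest at $t=t_n$. Hence $\sup_{0<t\le1/2}t^{-\omega}\rho_n(t)\asymp n^{-1/2}+t_n^{1-\omega}$. \qed

\subsection{Proof of Theorem~\ref{th:fixed}}

We superpose the construction of Section~\ref{sec:aux} on infinitely many strips. Take $C_0(\bu)=u_1u_2$ and $t'=1/2$, so that \eqref{eq:base} holds for every $t\le1/2$. For $k\ge1$, use the parameters
\[
 t=4^{-k},\qquad h_k=1/\lceil4^{k/s}\rceil,\qquad a=a_0,\qquad \lambda_k=k^6,\qquad \eta_k=(a_0/\lambda_k)^2e^{-\sqrt k},
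\]
together with a phase $\theta_k$ and a field $\xi^{(k)}$. Add all the perturbations of the copula to $C_0$, and all those of the margin to the identity map.

The strips are disjoint and accumulate only at $u_1=0$, and $4^{-k}a_0\le(2h_k)^s$. The bounds in the proof of Lemma~\ref{lem:valid} are uniform in $k$. They show that the resulting law is in $\cP$, satisfies (a) and (b), and has a copula density between $1/2$ and $3/2$. The rest of (c) follows from \eqref{eq:der}, since $\eta_k\lambda_k^i$ is bounded in $k$ for each $i$.

Let $\Pi$ be the prior under which all the parameters are independent, the $\theta_k$ being uniform on $[0,2\pi]$ and the $\xi^{(k)}_\nu$ having density $\bar\chi$. This prior does not depend on $n$. Let $k=k(n)$ satisfy $t_n/4<4^{-k}\le t_n$, and put $\bu_n=(4^{-k},1/2)$ and $g_n=4^{-k}\eta_k$. Then
\[
 C(\bu_n)=4^{-k}/2+g_n\sin\theta_k,\qquad g_n=n^{-s/(s+d)-o(1)} .
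\]
We have $k\asymp L$, $nh_k^d\asymp1/t_n$ and $nh_k^d4^{-k}\le nt_n^{1+d/s}=1$. So Proposition~\ref{prop:phase} applies to the model in which only the $k$th strip is perturbed.

Condition on the parameters of all the other strips. A sample from the full model can then be produced from a sample of the one-strip model. Keep each observation whose $\bm V$ lies in the $k$th strip. For each other observation, keep $X$ and redraw $\bm V$ from its law in the full model, given $X$ and given that it lies outside the $k$th strip. This last law does not involve $(\xi^{(k)},\theta_k)$, and given $X$ the strip has probability $4^{-k}$ in both models.

It follows that, under $\Pi$, the joint law of $\theta_k$ and the sample is within $O(1/n)$ in total variation of a law under which they are independent. Hence
\[
 \int\Pr\nolimits_P\bigl\{|\tilde C_n(\bu_n)-C(\bu_n)|\le g_n/L\bigr\}\,\Pi(\diff P)
 \le\sup_{z\in\R}\Pr(|\sin\theta_k-z|\le1/L)+O(1/n)\longrightarrow0 .
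\]
By Fatou's lemma, the lower limit of the integrand is zero for $\Pi$-almost every $P$. Any such $P$ proves the first claim. The second follows because
\[
 n^{1/2}\,t_{\bu_n}^{-\omega}\,g_n/L=n^{1/2-(1-\omega)s/(s+d)-o(1)}
\]
tends to infinity when $s(1-2\omega)<d$. \qed

\section{Analytical results and quoted inequalities}

\begin{lemma}\label{lem:G2}
Under (G2), for all $\bu\in(0,1)^2$ and $j=1,2$,
\[
 \ed{\dot C_j(\bu)}\lesssim(\tu/\ed{u_j})^{1/2},\qquad \var\psi_{\bu}(\bU)\lesssim\tu .
\]
\end{lemma}

\begin{proof}
Replacing $U_j$ by $1-U_j$ and $u_j$ by $1-u_j$ preserves (G2) and both quantities $\ed{\dot C_k(\bu)}$, and it changes only the sign of $\psi_{\bu}$. Exchanging the coordinates if necessary, we may thus assume that $\tu=u_2\le\ed{u_1}$. The first bound is then trivial for $j=2$. For $j=1$, let $z=(\ed{u_1}u_2)^{1/2}/2\le\ed{u_1}/2$. By Taylor's formula,
\[
 u_2\ge C(u_1+z,u_2)-C(\bu)\ge z\,\dot C_1(\bu)-cz^2/\ed{u_1},
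\]
so that $\dot C_1(\bu)\lesssim(u_2/\ed{u_1})^{1/2}$. The three random terms of $\psi_{\bu}$ have variances at most $u_2$, $\dot C_1(\bu)^2\ed{u_1}$ and $u_2$.
\end{proof}

In the next lemma, $P_m$ is the empirical measure of $m$ independent observations with law $P$, where $1\le m\le n$. A uniformly bounded class is of \emph{VC type} if its $L^2(Q)$ covering numbers at radius $r<1$ are at most $(A/r)^v$, for fixed $A,v$ and all probability measures $Q$. The classes to which we apply parts (a) and (b) are built from indicators of half-lines and bounded coefficients by a fixed number of sums and products. They are of VC type with universal constants, and they meet the usual measurability requirements.

\begin{lemma}\label{lem:conc}
Let $\mathcal F$ be a class of functions.
\begin{itemize}
\item[(a)] If $\mathcal F$ is of VC type, $0<\sigma\le1$ and $\var f\lesssim\sigma^2$ for all $f\in\mathcal F$, then
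\[
 \E\sup_{f\in\mathcal F}|(P_m-P)f|\lesssim\sigma\{\log(2/\sigma)/m\}^{1/2}+\log(2/\sigma)/m .
\]
\item[(b)] If $\mathcal F$ is of VC type, then with probability at least $1-n^{-5}$,
\[
 |(P_m-P)f|\lesssim(L\var f/m)^{1/2}+L/m\qquad\text{for all }f\in\mathcal F .
\]
\item[(c)] Suppose that $\mathcal F=\{f_\alpha\}$ is indexed by a bounded subset of a Euclidean space, with $|f_\alpha|\le\bar f$ and $|f_\alpha-f_{\alpha'}|\le\bar f\,|\alpha-\alpha'|$. Then
\[
 \E\sup_\alpha|(P_m-P)f_\alpha|\le c\,(P\bar f^{\,2}/m)^{1/2},
\]
where $c$ depends only on the dimension and the diameter of the index set.
\end{itemize}
\end{lemma}

Part (a) is the moment bound in Theorem~2.1 of \citet{GG02}. By the inequality of \citet{T96}, with probability at least $1-e^{-x}$ the supremum in (a) is at most a constant times the sum of its mean, $\sigma(x/m)^{1/2}$ and $x/m$, for $x\ge1$. Take $x=6L$ and apply this to the subclasses with variance $\lesssim2^{-k}$, $0\le k\le\lceil\log_2n\rceil$, to obtain (b). Part (c) follows from Example~19.7 and Corollary~19.35 in \citet{V98}.

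\begin{lemma}[Remez inequality; \citealp{BG73}]\label{lem:remez}
Let $B\subset\R^d$ be a convex body, $E\subset B$ a set of positive volume, and $q$ a polynomial of degree at most $p$. Then
\[
 \sup_B|q|\le\{4d\,\mathrm{vol}(B)/\mathrm{vol}(E)\}^p\,\sup_E|q| .
\]
\end{lemma}

\begin{thebibliography}{99}
\setlength{\itemsep}{0.2ex}

\bibitem[Aronow and Lopatto(2026)]{AL26}
Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

\bibitem[Berghaus et~al.(2017)]{BBV17}
Berghaus, B., A. B\"ucher, and S. Volgushev (2017). Weak convergence of the empirical copula process with respect to weighted metrics. \emph{Bernoulli} 23, 743--772.

\bibitem[Bigot and Gadat(2010)]{BG10}
Bigot, J. and S. Gadat (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. \emph{Ann. Statist.} 38, 2422--2464.

\bibitem[Brudnyi and Ganzburg(1973)]{BG73}
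Brudnyi, Yu. A. and M. I. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 345--356.

\bibitem[Chernozhukov et~al.(2018)]{CCD18}
Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

\bibitem[Gijbels et~al.(2015)]{GOV15}
Gijbels, I., M. Omelka, and N. Veraverbeke (2015). Estimation of a copula when a covariate affects only marginal distributions. \emph{Scand. J. Stat.} 42, 1109--1126.

\bibitem[Gin\'e and Guillou(2002)]{GG02}
Gin\'e, E. and A. Guillou (2002). Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 907--921.

\bibitem[Hob{\ae}k Haff and Segers(2015)]{HS15}
Hob{\ae}k Haff, I. and J. Segers (2015). Nonparametric estimation of pair-copula constructions with the empirical pair-copula. \emph{Comput. Statist. Data Anal.} 84, 1--13.

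\bibitem[Neumeyer and Omelka(2023)]{NO23}
Neumeyer, N. and M. Omelka (2023). Generalized Hadamard differentiability of the copula mapping and its applications. arXiv:2303.16260.

\bibitem[Neumeyer et~al.(2019)]{NOH19}
Neumeyer, N., M. Omelka, and \v{S}. Hudecov\'a (2019). A copula approach for dependence modeling in multivariate nonparametric time series. \emph{J. Multivariate Anal.} 171, 139--162.

\bibitem[Omelka et~al.(2009)]{OGV09}
Omelka, M., I. Gijbels, and N. Veraverbeke (2009). Improved kernel estimation of copulas: weak convergence and goodness-of-fit testing. \emph{Ann. Statist.} 37, 3023--3058.

\bibitem[Patschkowski and Rohde(2016)]{PR16}
Patschkowski, T. and A. Rohde (2016). Adaptation to lowest density regions with application to support recovery. \emph{Ann. Statist.} 44, 255--287.

\bibitem[Petersen and Hansen(2021)]{PH21}
Petersen, L. and N. R. Hansen (2021). Testing conditional independence via quantile regression based partial copulas. \emph{J. Mach. Learn. Res.} 22. arXiv:2003.13126.

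\bibitem[Polyanskiy and Wu(2020)]{PW20}
Polyanskiy, Y. and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2, 1--24.

\bibitem[Portier and Segers(2018)]{PS18}
Portier, F. and J. Segers (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. \emph{J. Multivariate Anal.} 166, 160--181. arXiv:1511.06544.

\bibitem[Ray and Schmidt-Hieber(2017)]{RS17}
Ray, K. and J. Schmidt-Hieber (2017). A regularity class for the roots of nonnegative functions. \emph{Ann. Mat. Pura Appl.} 196, 2091--2103.

\bibitem[Segers(2012)]{S12}
Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18, 764--782.

\bibitem[Talagrand(1996)]{T96}
Talagrand, M. (1996). New concentration inequalities in product spaces. \emph{Invent. Math.} 126, 505--563.

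\bibitem[van der Vaart(1998)]{V98}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\end{document}
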